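# Causal Representation Learning for Instantaneous Effects from Few Interventions with Unknown Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning aims to recover latent causal variables and their graph from unstructured observations. For temporal sequences with instantaneous effects, the iCITRIS theorem states that this is possible if the intervention targets are known and no intervention variable is a function of another. We show that this statement needs a further hypothesis, and prove a stronger conclusion under a hypothesis that holds for a generic dependence of the interventions on the past. The targets and the number $K$ of variables can be unknown. The variables can be multidimensional, circular or categorical, the observation function only has to be measurable and injective, and faithfulness is not needed. One observational and $\lceil\log_2(K+1)\rceil$ interventional regimes identify the variables, targets, mechanisms and graph, and this number is optimal. To our knowledge, the only previous result with this count for unknown targets, instantaneous effects and nonlinear mixing requires counterfactual pairs of smooth scalar variables. Finally, we show that $(1+o(1))\log_2K$ regimes generically identify the variables even under instantaneous feedback and hidden confounding.

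## 1 Introduction

A camera often records a system more slowly than its parts affect each other. When a valve is opened, the pressure behind it has already changed in the same frame. The causal variables are then dependent given the previous frame, and a learner has to tell this dependence apart from the mixing caused by the camera.

Lippe et al. (2023a) address this problem with iCITRIS, using *partially-perfect* interventions, which cut the instantaneous parents of a variable but may keep its temporal parents. Their Theorem 3.4 states that a maximum-likelihood model, selected by two parsimony criteria, identifies multidimensional causal variables and their graph. It assumes known targets, continuous variables, a faithful acyclic graph, no hidden confounders, and mechanisms without symmetries. They leave unknown targets and cycles as open problems.

In this paper, we address both problems by a closer use of the past. Any model that fits the data imposes identities on the transition law. If the interventions depend on the past in a generic way, these identities survive when one intervention is perturbed and everything else is held fixed, although no such experiment was performed. The perturbation then reveals where the model stores the intervened variable. Since we never differentiate with respect to the current state, neither the observation function nor the encoder has to be smooth. Our contributions are:

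- We show that the assumptions of the iCITRIS theorem do not suffice for its conclusion (Proposition 3.1).
- We replace its symmetry assumption by one that holds generically. We then identify the variables and their graph under the same condition on the design, without known targets, smooth mixing or faithfulness (Theorem 3.4). The design condition is also necessary (Proposition 3.5).
- We identify the variables under feedback and hidden confounding, with a number of regimes that is optimal up to a lower-order term (Theorem 4.1).

**Related Work** Without instantaneous effects, CITRIS (Lippe et al., 2022a) treats known targets. BISCUIT (Lippe et al., 2023b) treats unknown targets for scalar variables, and already uses variation over time to exclude Gaussian rotations. The count $\lfloor\log_2K\rfloor+2$ appears there and, for known targets, in Lippe et al. (2022b). Logarithmic designs go back to causal discovery (Eberhardt et al., 2005; Hyttinen et al., 2013).

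With instantaneous effects, Li et al. (2025) and Yamada et al. (2026) need no interventions, but assume smooth scalar variables, rank conditions and restrictions on the graph. For static data, the nonparametric results of von Kügelgen et al. (2023) and Varıcı et al. (2024) use two interventions per variable. Liang et al. (2023) use one and assume a known graph, and Ng et al. (2025) allow general environments under conditions on higher derivatives. Logarithmically many unknown interventions suffice for linear models (Lee et al., 2026).

The closest result is that of Cao et al. (2026), who obtain $\lceil\log_2(K+1)\rceil$ environments under nonlinear mixing. Like Brehmer et al. (2022), they need counterfactual pairs that share their exogenous noise. They also assume smooth scalar variables, an acyclic graph and a faithfulness condition. We need none of these for identifying the variables. The settings are not nested, since they use no temporal structure and let the intervention laws vary between environments. Finally, Yao et al. (2025) identify variables by assuming that only functions of the invariant variables are invariant. Theorem 4.1 proves a property of this kind for generic temporal systems.

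## 2 Relevant Background and Definitions

We first describe the data-generating process, which extends that of Lippe et al. (2023a), and then the models a learner may use.

### 2.1 Intervened Sequences with Regimes

The state is $C^t=(C_0^t,\dots,C_K^t)\in\mathcal C=\prod_i\mathcal C_i$. Each $\mathcal C_i$ is a smooth manifold of any dimension, where dimension zero gives a categorical variable. The variables $C_1,\dots,C_K$ are nonconstant and correspond to the minimal causal variables of iCITRIS. The block $C_0$, which may be absent, collects the intervention-independent parts. We observe $X^t=h(C^t,E^t)$, where $E^t$ is independent noise with a fixed law and $h$ is measurable and injective. All spaces are standard Borel.

Each transition takes place in one of $m$ **regimes** $r\in\mathcal R$. The learner sees the label $r$. The **pattern** $a_i:\mathcal R\to\{0,1\}$ records the regimes in which $C_i$ is intervened on, and we set $a_0\equiv1$. Given $C^t=u$, the next state has density

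$$
\rho^r(c\mid u)=\prod_{i:\,a_i(r)=1}q_i(c_i\mid u)\prod_{i:\,a_i(r)=0}p_i(c_i\mid c_{\mathrm{pa}(i)},u)\tag{1}
$$

with respect to a product $\mu=\bigotimes_i\mu_i$ of probability measures with full support. All factors are positive and the instantaneous graph is acyclic. For $i\ge1$, $p_i$ is the observational mechanism and $q_i$ is the partially-perfect intervention.

Let $\nu=\mu\otimes\mathrm{Law}(E)$. In each regime, the law of the previous pair $(C^t,E^t)$ is assumed to have the same null sets as $\nu$. A current or previous variable is a *parent* of $C_i^{t+1}$ if $p_i$ or $q_i$ is not almost everywhere equal to a function that omits it.

**Definition 2.1.** Patterns $a_1,\dots,a_K$ are **separating** if none is constant and $a_i\notin\{a_k,1-a_k\}$ for all $i\ne k$.

For $K\ge2$, this is condition (3) of the iCITRIS theorem.

### 2.2 Models and Identifiability Class

A **model** consists of:

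- an injective measurable encoder $X\mapsto Z=(Z_0,\dots,Z_L)$, with $L$ arbitrary and $Z_1,\dots,Z_L$ not almost surely constant;
- separating patterns $b_1,\dots,b_L$, together with $b_0\equiv1$;
- temporal parents, acyclic instantaneous parents, and arbitrary probability kernels for the blocks $Z_j$, combined as in (1).

The model **fits** if it reproduces the conditional law of $Z^{t+1}$ given $X^t$ in every regime. This is the population form of maximizing the likelihood. The *true model* has $Z_0=(C_0,E)$ and $Z_i=C_i$.

A model is **oriented** if no $b_j$ equals any $1-a_i$. This holds if the model uses the true targets, as in iCITRIS. It also holds if one regime is known to be observational and $b_1,\dots,b_L$ vanish there.

**Definition 2.2.** A model **identifies** the system if $L=K$ and, after relabeling, each $Z_i$ with $i\ge1$ is almost surely an invertible measurable function of $C_i$, and the patterns, the mechanisms of these variables, and the instantaneous and temporal graphs are the true ones.

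## 3 Identifying Causal Variables with Unknown Targets

We first show why a new assumption is needed. We then state it and derive the identifiability result.

### 3.1 Challenges Beyond Symmetries of Single Mechanisms

The iCITRIS theorem excludes symmetries of each individual mechanism. For a Gaussian, it asks that the mean is not constant. However, a process can have symmetries that none of its mechanisms has.

**Proposition 3.1.** *The assumptions of Theorem 3.4 of Lippe et al. (2023a) do not imply identifiability.*

*Proof.* Take three scalar variables and the three single-target regimes $I\in\{e_1,e_2,e_3\}$, which are separating. Let

$$
C^{t+1}=\tfrac12C^t+I+N,\qquad N\sim\mathcal N(0,\mathrm{Id}).
$$

The distributions have full support and nonconstant means, and the only edges between causal variables are $C_i^t\to C_i^{t+1}$. Let $O=\mathrm{Id}-\frac23\mathbf 1\mathbf 1^\top$ and $\Phi(c)=Oc+\frac43\mathbf 1$. The matrix $O$ is orthogonal and $OI=I-\frac23\mathbf 1$. Therefore

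$$
\Phi(C^{t+1})=\tfrac12\Phi(C^t)+I+ON .
$$

Start from the $\Phi$-invariant law $\mathcal N(\frac23\mathbf 1,\mathrm{Id})$. Then the observation functions $h=\mathrm{id}$ and $h=\Phi$ give the same data, with the same targets. Every coordinate of $\Phi$ depends on all three variables, so no model identifies both systems. ∎

For multidimensional variables, even observing all target sets does not help. Let $C_1\in\mathbb R$ be an instantaneous parent of $C_2\in\mathbb R^2$, and let the intervention draw $C_2$ from $\mathcal N(0,\mathrm{Id})$. Rotating $C_2$ by the angle $C_1$ gives another fitting model with the same instantaneous graph. Brehmer et al. (2022) note a related obstruction. This example suggests that the interventions themselves should vary with the past.

### 3.2 Dependence of the Interventions on the Past

We write

$$
q_i(c_i\mid u)\propto\bar q_i(c_i\mid u)\exp\big(\theta_i(u)\cdot T_i(c_i)\big),\tag{2}
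$$

where $T_i:\mathcal C_i\to\mathbb R^{d_i}$ is measurable and injective, and $\theta=(\theta_0,\dots,\theta_K):\mathcal C\to\mathbb R^D$ is continuous. For example, $\theta_i(u)$ can be the mean of a Gaussian or the logits of a categorical variable. The form (2) is not a parametric restriction, since $\bar q_i$ is arbitrary and a bounded injective $T_i$ always exists.

For $\vartheta\in\mathbb R^D$, let $\rho_{\vartheta,u}=(\rho^r_{\vartheta,u})_{r\in\mathcal R}$ be the densities (1) with $\theta(u)$ replaced by $\vartheta$. Throughout, we assume the following **regularity**: the normalizers in (2) are finite for all $\vartheta$, and $(\vartheta,u)\mapsto\rho_{\vartheta,u}$ is a smooth map into $\mathbb H=L^2(\nu)^{\mathcal R}$. This holds for smooth densities and statistics on compact domains. It also holds for additive Gaussian noise around smooth functions with bounded derivatives, taking $\mu$ to be a product of Cauchy laws.

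A **constraint** is a function $F(\vartheta,u)=Q(\rho_{\vartheta,u})$, with $Q$ a continuous quadratic form on $\mathbb H$, such that $F(\theta(u),u)=0$ for all $u$. The independences and invariances that a fitting model asserts can be written as constraints. We call $v\in\mathbb R^{d_i}$ **free at** $u$ if every constraint satisfies $\partial_vF(\theta(u),u)=0$, where $\partial_v$ differentiates along $v$ in the argument $\vartheta_i$.

**Assumption 3.2.** For each $i$, the vectors that are free at some state span $\mathbb R^{d_i}$.

Intuitively, the interventions are not tuned to each other or to the observational dynamics. The assumption does not involve $h$ or the learned model, and the next lemma shows that it is typical. Recall that a set is *residual* if it contains a countable intersection of dense open sets.

**Lemma 3.3.** *Fix any regular family $\rho_{\vartheta,u}$.*

*(a) For each $i$, prescribe the previous variables on which $\theta_i$ depends, and suppose that their joint domain $U_i$ has positive dimension. For a residual set of $\theta\in\prod_iC^\infty(U_i,\mathbb R^{d_i})$, all $\vartheta$-derivatives of all constraints vanish at $(\theta(u),u)$ for every $u$. In particular, Assumption 3.2 holds.*

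*(b) Let $\mathcal C=\mathbb R^M$ and $\theta_i(u)=\sum_nv_{in}\max(0,w_{in}\cdot u+\beta_{in})$, with finitely many terms and $w_{in}\neq0$. Assumption 3.2 holds if the hyperplanes $\{w_{in}\cdot u+\beta_{in}=0\}$ are all distinct and, for each $i$, the vectors $v_{in}$ span $\mathbb R^{d_i}$.*

In both parts the observational mechanisms are fixed and otherwise arbitrary. They may be linear Gaussian, unfaithful, or independent of the past. Part (b) covers almost all weights of one-hidden-layer ReLU networks of width at least $d_i$.

### 3.3 Identifying the Variables, Targets and Graph

**Theorem 3.4.** *Consider a system with separating patterns that satisfies Assumption 3.2. Let $\mathfrak M$ be any class of oriented models that contains the true model.*

*(1) In every fitting model in $\mathfrak M$, each $i\ge1$ has a unique block $\pi(i)$ with $b_{\pi(i)}=a_i$, and $C_i$ is a function of $Z_{\pi(i)}$ alone.*

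*(2) If $\sigma(Z_1,\dots,Z_L)$ is minimal under inclusion among these models, then $L=K$, each $Z_{\pi(i)}$ is an invertible function of $C_i$, its mechanisms are the true ones, and the graph of the model contains the true graph.*

*(3) If the model also has the fewest edges among those in (2), it identifies the system.*

*The true model satisfies both selection criteria.*

The criterion in (2) moves as much as possible into $Z_0$. It takes the place of the entropy criterion of iCITRIS, and (3) corresponds to its edge criterion. Since all mechanisms are recovered, the model predicts the outcome of all $2^K$ target sets.

The proof in Appendix A has four steps. First, we perturb one intervention and decompose the resulting score along the causal order of the model. Second, we show that only a block with the matching pattern can carry this score. Third, we use minimality to remove all other information from that block. Finally, we recover the mechanisms one at a time.

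The two conditions on the patterns cannot be dropped.

**Proposition 3.5.** *(a) For every design that is not separating, there are two systems that satisfy Assumption 3.2 and have the same targets and data, but different causal variables. Hence the smallest number of regimes that guarantees identifiability is $\lceil\log_2(K+1)\rceil+1$, whether the targets are known or only one observational regime is known.*

*(b) Theorem 3.4 fails for models that are not oriented.*

## 4 Feedback and Hidden Confounding

At low frame rates, two variables can affect each other within one step. We therefore replace (1) by structural equations. Given $C^t=u$, draw independent exogenous variables $W=(\xi_0,\dots,\xi_K,\varepsilon_1,\dots,\varepsilon_K,H)$. In regime $r$, the next state solves

$$
C_i=\begin{cases}\xi_i&\text{if }a_i(r)=1,\\ f_i(C_{-i},\varepsilon_i,H,u)&\text{if }a_i(r)=0.\end{cases}\tag{3}
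$$

The graph may have cycles, and $H$ is a hidden confounder. We assume that (3) has a unique solution $C[r]$, which is a measurable function of the exogenous variables used in regime $r$. Given $u$ and $H$, its law has the same null sets as $\mu$.

Every component of $W$ has a density of the form (2), with its own injective statistic and parameter function. We collect all these functions in $\theta$, prescribe their arguments as in Lemma 3.3(a), and keep the regularity assumption. Uniquely solvable linear feedback systems with Gaussian exogenous variables are an example.

Write $A_i=\{r:a_i(r)=1\}$. In a **majority design**, $m/2<|A_i|<m$ for all $i\ge1$, and $A_i\not\subseteq A_k$ for distinct $i,k\ge1$. Let $P_u^r$ be the law of $X^{t+1}$ given $C^t=u$ in regime $r$.

**Theorem 4.1.** *Fix the equations (3), a majority design and a regular family. For a residual set of $\theta$, the following rules recover $K$, the targets and all causal variables from the data.*

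*(1) The likelihood ratios between the laws $P_u^r$ generate $\sigma(C)$.*

*(2) For $A\subseteq\mathcal R$, let $\mathcal I(A)$ be the set of events $B\in\sigma(C)$ such that, for every $u$, $P_u^r(B)$ is the same for all $r\in A$. Then $\mathcal I(\mathcal R)=\sigma(C_0)$ and $\mathcal I(A_i)=\sigma(C_0,C_i)$.*

*(3) The sets $A_1,\dots,A_K$ are exactly the maximal sets $A$ with $|A|>m/2$ and $\mathcal I(A)\ne\mathcal I(\mathcal R)$.*

*(4) For $r\in A_i$, divide the likelihood ratio of $P_u^r$ to $P_{u'}^r$ on $\mathcal I(A_i)$ by the same ratio on $\mathcal I(\mathcal R)$. As $u$ and $u'$ vary, these quotients generate $\sigma(C_i)$.*

For $m\ge3$, sets of size $\lfloor m/2\rfloor+1$ accommodate $\binom m{\lfloor m/2\rfloor+1}$ variables. Thus

$$
m=\log_2K+\tfrac12\log_2\log_2K+O(1)
$$

regimes suffice, while more than $\log_2K$ are necessary by the examples in Proposition 3.5.

The reason behind Theorem 4.1 is that generic temporal dependence can replace counterfactual data. If a function of the state has the same conditional mean in two regimes, it takes the same *value* in both when the exogenous variables are shared (Lemma A.2).

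## 5 Conclusion and Discussion

We have shown that partially-perfect interventions with unknown targets identify general causal variables, their mechanisms and their graph from the optimal number of regimes. With slightly more regimes, the variables remain identifiable under feedback and hidden confounding.

Assumption 3.2 does not follow from the assumptions of iCITRIS, and by Proposition 3.1 no sufficient assumption can. Our criteria for it require each intervention to depend on a continuous part of the past, so they do not cover fully perfect interventions. The regime labels must be observed. Theorem 4.1 needs genericity of all exogenous variables and makes no claim about the cyclic graph. Finally, all results concern population distributions, and finite-sample guarantees remain open.

## References

- R. R. Bahadur. On unbiased estimates of uniformly minimum variance. *Sankhyā*, 1957.
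- J. Brehmer, P. de Haan, P. Lippe, T. Cohen. Weakly supervised causal representation learning. *NeurIPS*, 2022.
- H. Cao, Z. Hao, Z. You, L. Guo, T. Li. Logarithmic interventions suffice for nonlinear causal representation learning. arXiv:2612.07642, 2026.
- F. Eberhardt, C. Glymour, R. Scheines. On the number of experiments sufficient and in the worst case necessary to identify all causal relations among N variables. *UAI*, 2005.
- A. Hyttinen, F. Eberhardt, P. Hoyer. Experiment selection for causal discovery. *JMLR*, 2013.
- I. Lee, T. Jin, B. Aragam. Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.
- Z. Li et al. On the identification of temporally causal representation with instantaneous dependence. *ICLR*, 2025.
- W. Liang et al. Causal component analysis. *NeurIPS*, 2023.
- P. Lippe, S. Magliacane, S. Löwe, Y. M. Asano, T. Cohen, E. Gavves. CITRIS: Causal identifiability from temporal intervened sequences. *ICML*, 2022a.
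- P. Lippe et al. Intervention design for causal representation learning. *UAI Workshop on Causal Representation Learning*, 2022b.
- P. Lippe et al. Causal representation learning for instantaneous and temporal effects in interactive systems. *ICLR*, 2023a. arXiv:2206.06169.
- P. Lippe et al. BISCUIT: Causal representation learning from binary interactions. *UAI*, 2023b.
- D. Morgenstern. Unendlich oft differenzierbare nicht-analytische Funktionen. *Mathematische Nachrichten*, 1954.
- I. Ng, S. Xie, X. Dong, P. Spirtes, K. Zhang. Causal representation learning from general environments under nonparametric mixing. *AISTATS*, 2025.
- B. Varıcı, E. Acartürk, K. Shanmugam, A. Tajer. General identifiability and achievability for causal representation learning. *AISTATS*, 2024.
- J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021.
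- J. von Kügelgen et al. Nonparametric identifiability of causal representations from unknown interventions. *NeurIPS*, 2023.
- T. Yamada, H. Morioka, Y. Kawahara. Causal representation learning with instantaneous and lagged relations via nonstationarity. arXiv:2610.03452, 2026.
- D. Yao, D. Rancati, R. Cadei, M. Fumero, F. Locatello. Unifying causal representation learning with the invariance principle. *ICLR*, 2025.

## Appendix A: Proofs

### A.1 Preliminaries

An injective measurable map between standard Borel spaces has a measurable inverse on its image (Lusin–Souslin). We therefore identify $X$ with $(C,E)$, and we have $\sigma(Z)=\sigma(C,E)$ and $\sigma(T_i(C_i))=\sigma(C_i)$.

All laws $P_u^r=\rho^r_{\theta(u),u}\,\nu$ have the same null sets. Equalities, $\sigma$-algebras and statements of functional dependence are understood up to these null sets. We write $Z_{<j}=(Z_0,\dots,Z_{j-1})$ and define $Z_{\le j}$ similarly.

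We also use the standard *intersection property*: if a random variable is a function of each of two subfamilies of an independent family, then it is a function of their intersection.

### A.2 Proof of Lemma 3.3

**(a)** The argument is similar to the proof that a generic smooth function is nowhere analytic (Morgenstern, 1954). It uses only the smoothness of $(\vartheta,u)\mapsto\rho_{\vartheta,u}$. Spaces of smooth functions carry the usual complete metrizable topology of locally uniform convergence of all derivatives.

For a multi-index $\alpha$ and $n\in\mathbb N$, consider the functions $\partial_\vartheta^\alpha Q(\rho_{\vartheta,u})$ with $\|Q\|\le n$. Each of their derivatives is bounded on compact sets, uniformly in $Q$. By Arzelà–Ascoli, their closure $\mathcal F_{\alpha,n}$ in $C^\infty(\mathbb R^D\times\mathcal C)$ is compact.

Fix a scalar coordinate $k$ of $\vartheta$, belonging to block $i$, and a point $z$ from a countable dense subset of $\mathcal C$. Let $\Gamma$ be the set of $\theta$ for which some $F\in\mathcal F_{\alpha,n}$ satisfies

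$$
F(\theta(u),u)=0\ \text{ for all }u,\qquad|\partial_kF(\theta(z),z)|\ge1/n.
$$

By compactness of $\mathcal F_{\alpha,n}$, the set $\Gamma$ is closed. We show that its interior is empty.

Since $\dim U_i>0$, there are a smooth curve $\gamma$ in $\mathcal C$ with $\gamma(0)=z$ and a smooth function $\phi$ of the coordinates in $U_i$ with $\phi(\gamma(t))=t$ near $0$. Take any $\theta$ and any $\ell\ge2$. Choose $\omega\in\{\sin,\cos\}$ with $|\omega^{(\ell)}(0)|=1$, and set

$$
\theta^N=\theta+N^{1/2-\ell}\,\omega(N\phi)\,e_k .
$$

As $N\to\infty$, $\theta^N$ converges to $\theta$ locally uniformly, together with all derivatives of order less than $\ell$.

Suppose that $\theta^N\in\Gamma$ with witness $F$. Differentiating $F(\theta^N(\gamma(t)),\gamma(t))=0$ exactly $\ell$ times at $t=0$ gives

$$
\partial_kF(\theta^N(z),z)\cdot\big(e_k\cdot\theta^N\circ\gamma\big)^{(\ell)}(0)=O(1).
$$

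The bound is uniform in $N$ and $F$, because the remaining terms contain only derivatives of $F$ on a fixed compact set, lower derivatives of $\theta^N\circ\gamma$, and derivatives of unperturbed coordinates. The left side has absolute value at least $(N^{1/2}-O(1))/n$. Hence $\theta^N\notin\Gamma$ for large $N$.

A basic neighborhood of $\theta$ restricts only finitely many orders of derivatives. It therefore contains $\theta^N$ for a suitable $\ell$ and all large $N$. So $\Gamma$ is nowhere dense.

There are countably many sets $\Gamma$. Let $\theta$ avoid all of them. If $F=\partial^\alpha_\vartheta Q(\rho)$ vanishes on the graph of $\theta$, then each $\partial_kF$ vanishes on a dense subset of the graph, and by continuity on all of it. Induction on $|\alpha|$ proves the claim.

**(b)** Choose $u$ on the hyperplane with index $(i,n)$ and on no other, and let $w=w_{in}$. For any constraint $F$, the function $t\mapsto F(\theta(u+tw),u+tw)$ is zero. Its right and left derivatives at $0$ differ by $|w|^2\,\partial_{v_{in}}F(\theta(u),u)$. Hence $v_{in}$ is free at $u$. ∎

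### A.3 Theorem 3.4, Step 1: Decomposing the Score

Fix a fitting model and number its blocks in a topological order, with $Z_0$ first. For almost every $u$, the fit implies:

- **(F1)** Under $P_u^r$, the conditional law of $Z_j$ given $Z_{<j}$ depends on $r$ only through $b_j(r)$.
- **(F2)** If $b_j(r)=1$, then $Z_j$ is independent of $Z_{<j}$ under $P_u^r$.

Let $f$ be a bounded function of $Z_j$ and $w$ a bounded function of $Z_{<j}$. For $\rho\in\mathbb H$, put $N^r=\mathbb E_\nu[f\rho^r\mid Z_{<j}]$ and $M^r=\mathbb E_\nu[\rho^r\mid Z_{<j}]$. Define

$$
\begin{aligned}
Q_1(\rho)&=\mathbb E_\nu\big[w\,(N^rM^{r'}-N^{r'}M^r)\big]&&\text{if }b_j(r)=b_j(r'),\\
Q_2(\rho)&=\mathbb E_\nu[wf\rho^r]\,\mathbb E_\nu[\rho^r]-\mathbb E_\nu[w\rho^r]\,\mathbb E_\nu[f\rho^r]&&\text{if }b_j(r)=1.
\end{aligned}
$$

These quadratic forms are continuous by the Cauchy–Schwarz inequality. Conditions (F1) and (F2) hold at $u$ exactly when all of them vanish at $\rho_{\theta(u),u}$. By continuity and full support, they vanish for every $u$. So they define constraints, and (F1) and (F2) hold for every $u$.

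Now let $v\in\mathbb R^{d_i}$ be free at $u$, and write $\mathbb E^r$ for expectation under $P_u^r$. By (2), $\partial_v\rho^r=S^r\rho^r$ at $(\theta(u),u)$, with the score

$$
S^r=a_i(r)\,s,\qquad s=v\cdot\big(T_i(C_i)-\mathbb E_{q_i(\cdot\mid u)}T_i\big).
$$

Define $D_j^r=\mathbb E^r[S^r\mid Z_{\le j}]-\mathbb E^r[S^r\mid Z_{<j}]$. Since $\mathbb E^rS^r=0$ and $Z$ determines $C$, we have $S^r=\sum_{j=0}^LD_j^r$.

**Lemma A.1.** *(i) If $b_j(r)=b_j(r')$, then $D_j^r=D_j^{r'}$. (ii) If $b_j(r)=1$, then $D_j^r=\mathbb E^r[S^r\mid Z_j]$.*

*Proof.* (i) We have

$$
\partial_vN^r=M^r\,\mathbb E^r[fS^r\mid Z_{<j}],\qquad\partial_vM^r=M^r\,\mathbb E^r[S^r\mid Z_{<j}],
$$

and $N^r/M^r=N^{r'}/M^{r'}$ by (F1). Also, $\operatorname{Cov}^r(f,S^r\mid Z_{<j})=\mathbb E^r[fD_j^r\mid Z_{<j}]$. Therefore $\partial_vQ_1=0$ reads

$$
\mathbb E_\nu\Big[w\,M^rM^{r'}\big(\mathbb E^r[fD_j^r\mid Z_{<j}]-\mathbb E^{r'}[fD_j^{r'}\mid Z_{<j}]\big)\Big]=0 .
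$$

Since $w$ is arbitrary and $M^rM^{r'}>0$, the two conditional expectations agree. By (F1), they integrate against the same conditional law of $Z_j$. Letting $f$ range over the indicators of a countable generating algebra gives $D_j^r=D_j^{r'}$.

(ii) The equation $\partial_vQ_2=0$ reads $\mathbb E^r[w(f-\mathbb E^rf)S^r]=\mathbb E^r[w]\,\mathbb E^r[fS^r]$. Using (F2) for both equalities below, we get

$$
\mathbb E^r[fD_j^r\mid Z_{<j}]=\mathbb E^r[fS^r]=\mathbb E^r\big[f\,\mathbb E^r[S^r\mid Z_j]\;\big|\;Z_{<j}\big].
$$

We conclude as in (i). ∎

### A.4 Theorem 3.4, Step 2: Locating the Causal Variables

Let the model be oriented, let $i\ge1$, and keep $v$, $u$ and $s$ as above. We show by downward induction on $j$ that there is a function $s_j$ of $Z_{\le j}$, the same for all regimes, with

$$
\mathbb E^r[S^r\mid Z_{\le j}]=a_i(r)\,s_j .
$$

For $j=L$, take $s_L=s$. Given $s_j$, there are two cases.

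*Case $b_j\ne a_i$.* The pattern $a_i$ is nonconstant and differs from both $b_j$ and $1-b_j$, so it is not a function of $b_j$. Choose $r,r'$ with $b_j(r)=b_j(r')$, $a_i(r)=1$ and $a_i(r')=0$. Lemma A.1(i) gives $D_j^r=D_j^{r'}=0$, so $s_j$ is a function of $Z_{<j}$. All regimes have the same null sets, so the $j$-th increment vanishes in every regime. Take $s_{j-1}=s_j$.

*Case $b_j=a_i$.* By Lemma A.1, $D_j^r=a_i(r)\,g(Z_j)$ for a single function $g$. Take $s_{j-1}=s_j-g(Z_j)$.

The patterns $b_j$ are distinct, so the second case occurs at most once. Sum the increments in a regime with $a_i(r)=1$. If no block has pattern $a_i$, we obtain $s=0$. Otherwise $s$ is a function of the unique block $Z_{\pi(i)}$ with that pattern.

By Assumption 3.2, this applies to a spanning set of vectors $v$. As $T_i(C_i)$ is nonconstant, the block exists, and it determines $T_i(C_i)$ and hence $C_i$. The map $\pi$ is injective and avoids $0$, because the patterns $a_i$ are distinct and nonconstant. This proves part (1).

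### A.5 Theorem 3.4, Step 3: Removing the Remaining Information

Let $\lambda$ be the product of the marginal laws of $Z_0,\dots,Z_L$ under $\nu$. For each $j$, some regime has $b_j(r)=1$ and thus makes $Z_j$ independent of $Z_{<j}$. All regimes are equivalent to $\nu$, so by induction on $j$, the law of $Z$ under $\nu$ is equivalent to $\lambda$.

By Step 2, $\sigma(Z_1,\dots,Z_L)\supseteq\sigma(C_1,\dots,C_K)$, and the true model attains equality. Hence the criterion in (2) holds exactly when equality holds. Assume this from now on.

For bounded $f$, we then have $f(Z_j)=\mathbb E_\lambda[f(Z_j)\mid C_1,\dots,C_K]$ for all $j\ge1$. By independence under $\lambda$, the right side is a function of $C_i$ if $j=\pi(i)$, and is constant if $j$ is not in the range of $\pi$. Constant blocks are excluded. Therefore $L=K$ and $\sigma(Z_{\pi(i)})=\sigma(C_i)$.

We relabel the true variables and reparametrize the blocks so that $Z_j=C_j$ and $b_j=a_j$ for $j\ge1$. The numbering is still topological for the model.

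It remains to locate $C_0$. Let $v\in\mathbb R^{d_0}$ be free at $u$, so that $S^r=s$ is a function of $C_0$ in every regime. Suppose that $s$ is a function of $Z_{\le j}$ for some $j\ge1$. In a regime with $a_j(r)=1$, $C_j$ is independent of $C_0$ by (1). Lemma A.1(ii) gives $D_j^r=\mathbb E^r[s\mid C_j]=0$, so $s$ is a function of $Z_{<j}$. By downward induction, $s$ is a function of $Z_0$. By Assumption 3.2, so is $C_0$.

### A.6 Theorem 3.4, Step 4: Identifying the Mechanisms and the Graph

Fix $u$, let $\kappa=d\nu/d\lambda>0$, and let $m_i^r\in\{p_i,q_i\}$ be the true mechanism of $C_i$ in regime $r$. We prove the following by downward induction on $j$:

> The functions $\kappa,p_1,\dots,p_j$ depend only on $z_{\le j}$, and in regime $r$, $Z_{\le j}$ has density $\kappa\,q_0\prod_{i=1}^jm_i^r$ with respect to the corresponding marginal of $\lambda$.

For $j=K$, this is (1). Assume it for some $j\ge1$.

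First, no $p_k$ with $k<j$ depends on $c_j$. Otherwise, fix a topological order of the *true* graph and let $k$ be the last such index in that order. The patterns are separating, so there are $r,r'$ with $a_j(r)=a_j(r')$, $a_k(r)=0$ and $a_k(r')=1$. The ratio of the two densities of $Z_{\le j}$ is

$$
\frac{p_k}{q_k}\prod_{1\le l<j,\ l\ne k}\Big(\frac{p_l}{q_l}\Big)^{a_l(r')-a_l(r)} .
$$

By (F1), it does not depend on $c_j$. The factors after $k$ in the true order do not depend on $c_j$, by the choice of $k$. Those before $k$ do not depend on $c_k$. Thus $p_k=\phi\psi$ with positive functions such that $\phi$ omits $c_j$ and $\psi$ omits $c_k$. Integrating over $c_k$ gives $\psi=1/\int\phi\,d\mu_k$, which also omits $c_j$. So $p_k$ omits $c_j$, a contradiction.

Second, take a regime with $a_j(r)=1$. There, $C_j$ has marginal density $q_j$. By (F2), the density of $Z_{\le j}$ is $q_j$ times a function of $z_{<j}$. Hence $\kappa$ omits $c_j$ as well.

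Integrating out $c_j$ completes the induction. It also shows that the conditional density of $Z_j$ given $Z_{<j}$ is $m_j^r$. Since the model fits, its kernels for $Z_j$ equal $p_j$ and $q_j$ almost everywhere. At $j=0$, $\kappa$ depends only on $z_0$. It therefore equals $1$, because $\nu$ and $\lambda$ give $Z_0$ the same law. So the kernel of $Z_0$ has density $q_0(c_0\mid u)$.

Under $\lambda\otimes\lambda$, the blocks of $(Z^t,Z^{t+1})$ are independent, and each $C_k^\tau$ is a function of $Z_k^\tau$. A function of $(C^t,C^{t+1})$ that omits $Z_k^\tau$ therefore omits $C_k^\tau$. Hence every true edge is an edge of the model, which proves part (2). The true model satisfies the criterion in (2) and has exactly the true edges. This proves part (3) and the final statement. ∎

### A.7 Proof of Proposition 3.5

**(a)** If the design is not separating, then $a_i\in\{a_k,1-a_k\}$ for some $0\le k<i$, where $k=0$ covers constant patterns. Take scalar variables without instantaneous edges, and let $\mu$ be standard Gaussian. Let every mechanism be a unit-variance Gaussian whose mean is a smooth function of $u$.

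Rotate $(C_i,C_k)$ by $45^\circ$. The new variables are again independent unit-variance Gaussians given the past. Their means depend on the regime only through $a_i$, or equivalently through $a_k$. They thus form a second system with the same targets and data.

To ensure Assumption 3.2, treat all $2K+1$ means as parameters and choose them in the residual set of Lemma 3.3(a). Every direction in the space of means is then free. A change of a rotated mean is a linear combination of such directions, so both systems satisfy the assumption.

On $m$ regimes, there are $2^{m-1}-1$ nonconstant patterns up to complement. A separating design therefore needs $m\ge\lceil\log_2(K+1)\rceil+1$. Equality is attained by one observational regime and one regime for each binary digit of the numbers $1,\dots,K$.

**(b)** Let $C_2=C_1+N$ without intervention and $C_2=\theta_2(u)+N$ under intervention, with $N\sim\mathcal N(0,1)$. Set $Z_1=C_1$ and $Z_2=C_2-C_1$. Given the past, $Z_2$ is independent of $Z_1$ when $a_2=0$, and has a fixed conditional law given $Z_1$ when $a_2=1$. The model with $b_1=a_1$ and $b_2=1-a_2$ thus fits for every $\theta$, but $C_2$ is not a function of a single block. ∎

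### A.8 Proof of Theorem 4.1

Let $\theta$ lie in the residual set of Lemma 3.3(a). The map $u\mapsto P_u^r$ is continuous in total variation, so the rules of the theorem give the same result on any dense set of states. The states behind countably many independent draws of $X^t$ are almost surely dense. Hence the rules depend only on the observed conditional laws.

**Lemma A.2.** *Let $f,f'$ be bounded measurable functions on $\mathcal C$. If $\mathbb E_u^rf(C)=\mathbb E_u^{r'}f'(C)$ for all $u$, then for every $u$, $f(C[r])=f'(C[r'])$ almost surely, where both solutions use the same draw of $W$.*

*Proof.* Put $Y=f(C[r])-f'(C[r'])$ and $F(\vartheta,u)=\mathbb E_{\vartheta,u}Y$. This is a continuous linear functional of $\rho_{\vartheta,u}$. Multiplying it by $\mathbb E_\nu\rho^r=1$ shows that $F$ is a constraint. Hence all its $\vartheta$-derivatives vanish at $\theta(u)$.

For fixed $u$, the laws of $W$ form an exponential family with parameter space $\mathbb R^D$ and an injective statistic $T(W)$. Therefore $F(\cdot,u)$ is real-analytic, and so it is identically zero. This means that $\mathbb E_{0,u}[Ye^{\vartheta\cdot T(W)}]=0$ for all $\vartheta$. Uniqueness of Laplace transforms gives $\mathbb E_{0,u}[Y\mid T(W)]=0$. Since $T$ is injective, $Y=0$. ∎

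**(1)** We use the classical argument that completeness implies minimal sufficiency (Bahadur, 1957). The likelihood ratios are functions of $C$, so they generate some $\mathcal S\subseteq\sigma(C)$. Fix $r$ and $u'$. For a bounded function $f$ of $C$, put $f'=\mathbb E^r_{u'}[f\mid\mathcal S]$. As $dP_u^r/dP_{u'}^r$ is $\mathcal S$-measurable, $\mathbb E_u^rf=\mathbb E_u^rf'$ for all $u$. Lemma A.2 with $r'=r$ gives $f=f'$. Thus $\mathcal S=\sigma(C)$.

**(2)** After Lemma A.2, the argument resembles the separation of content from style in paired data (von Kügelgen et al., 2021). Let $f(C)$ be the indicator of an event in $\mathcal I(A)$, and fix $u$. By Lemma A.2, $f(C[r])$ is the same random variable for all $r\in A$. By the intersection property, it is a function of $H$ and of those $\xi_k$ and $\varepsilon_k$ that are used in every regime of $A$. For $k\ge1$, this can include $\xi_k$ or $\varepsilon_k$ only if $a_k$ is constant on $A$.

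Take $A=A_i$. For $k\notin\{0,i\}$, the set $A_i$ meets $A_k$ because both are majorities, and it is not contained in $A_k$. So $a_k$ is not constant on $A_i$. For $r\in A_i$, we obtain

$$
f(C[r])=g(\xi_0,\xi_i,H)=g(C_0[r],C_i[r],H)
$$

for some measurable $g$. Given $H$, the law of $C[r]$ is equivalent to $\mu$. Fixing a value of $H$ outside a null set shows that $f$ is $\mu$-almost everywhere a function of $(c_0,c_i)$. Conversely, $(C_0,C_i)=(\xi_0,\xi_i)$ has the same law in all regimes of $A_i$. Hence $\mathcal I(A_i)=\sigma(C_0,C_i)$.

If none of $a_1,\dots,a_K$ is constant on $A$, the same argument gives $\mathcal I(A)=\sigma(C_0)$. This applies to $A=\mathcal R$.

**(3)** A set $A$ with $|A|>m/2$ meets every $A_k$, so $a_k$ is constant on $A$ exactly when $A\subseteq A_k$. If this holds for no $k\ge1$, then $\mathcal I(A)=\sigma(C_0)$. If it holds for some $k\ge1$, then $\mathcal I(A)\supseteq\sigma(C_0,C_k)$, which is strictly larger than $\sigma(C_0)$ because $\mu$ is a product measure. None of $A_1,\dots,A_K$ contains another, so they are exactly the maximal sets.

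**(4)** By (2), the quotient equals $q_i(C_i\mid u)/q_i(C_i\mid u')$. These functions generate some $\mathcal S_i\subseteq\sigma(C_i)$. For a bounded function $f$ of $C_i$, the function $f'=\mathbb E^r_{u'}[f\mid\mathcal S_i]$ satisfies $\mathbb E_u^rf=\mathbb E_u^rf'$ for all $u$. Lemma A.2 gives $f=f'$, and so $\mathcal S_i=\sigma(C_i)$. ∎
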